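# A Short Proof of the Characterization of DPO-Inducing Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) depends on an identity that recovers reward differences from the optimal policy of a regularized problem. Pipano, Sabach, Asadi and Ghavamzadeh (2026) determined which $f$-divergence regularizers, convex or not, admit this identity, and called their generators DPO-inducing. We give a simpler proof of their theorem, with one inequality for each direction. The first inequality shows both that optimal probabilities are positive and that the identity holds. The second shows that, when their condition fails, one deterministic policy is optimal along a whole ray of rewards, so no formula can recover the reward differences. The proof uses no auxiliary lemmas. It does not need $f'$ to be continuous, and it applies to each fixed reference policy.

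## 1 Introduction

Language models are commonly aligned by reinforcement learning from human feedback (RLHF), in which a reward is fitted to human comparisons and a policy is then trained against it (Christiano et al., 2017). When the policy is regularized by the KL divergence, reward differences can be read off the optimal policy. Rafailov et al. (2023) used this fact to merge the two stages into a single loss, DPO.

Wang et al. (2024) extended the method to a class of convex $f$-divergences. Pipano et al. (2026, Theorem 1) then removed convexity and found the exact condition: either $f(0)=\infty$, or the slopes of the chords of $f$ starting at $0$ are unbounded below near $0$. Their proof passes through an intermediate property of $f$ and a stationarity lemma. For necessity, it takes a uniform reference policy and eliminates all candidate maximizers but one, using symmetry and the mean value theorem.

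Our first contribution is a direct proof of necessity. The regularizer is a sum of functions of one variable. We bound each of them by a linear function and add the bounds, which compares a deterministic policy with all other policies at once.

Our second contribution is to shorten the proof of sufficiency. The transfer of probability mass that Pipano et al. use to exclude zero probabilities also gives the reward identity, so neither the intermediate property nor the stationarity lemma is needed.

## 2 Preliminaries

A finite preference dataset $\mathcal D$ consists of triples $(x,y_w,y_l)$, where the response $y_w$ is preferred to a different response $y_l$ on the prompt $x$. The Bradley–Terry (BT) loss of a reward $r$ is

$$
\mathbb E_{\mathcal D}\big[-\log\sigma\big(r(x,y_w)-r(x,y_l)\big)\big],\qquad \sigma(z)=\frac1{1+e^{-z}}. \tag{1}
$$

As in the proofs of Pipano et al., the response set is finite, the reference policy has full support, and we optimize over all policies. The RLHF problem then splits into one problem per prompt, so we fix a prompt and number its responses $1,\dots,n$, with $n\ge2$. A reward is a vector $\mathbf r\in\mathbb R^n$, and a policy is a point $\mathbf p$ of the probability simplex $\Delta^n$. We write $\mathbf q$ for the reference policy and $\mathbf e_k$ for the $k$-th unit vector.

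Throughout, $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ is continuous, and it is finite and differentiable on $(0,\infty)$. For $\beta>0$, a policy is *optimal for $\mathbf r$* if it maximizes over $\Delta^n$ the function

$$
g(\mathbf p)=\mathbf r^{\top}\mathbf p-\beta D_f(\mathbf p\,\|\,\mathbf q)=\sum_{i=1}^n\big(r_ip_i-h_i(p_i)\big),\qquad h_i(s):=\beta q_i f(s/q_i). \tag{2}
$$

The $f$-DPO loss is obtained from (1) by the substitution

$$
r_i-r_j=\beta f'(p_i/q_i)-\beta f'(p_j/q_j). \tag{3}
$$

**Definition 1.** The function $f$ is *DPO-inducing for $(\mathbf q,\beta)$* if, for every reward $\mathbf r$, every optimal policy satisfies (3) for all $i\ne j$. It is *DPO-inducing* if this holds for all $(\mathbf q,\beta)$.

This is Definition 2 of Pipano et al., with the substitution written out as in the proof of their Lemma 3. If a probability vanishes, (3) contains the symbol $f'(0)$. The reader may give that symbol any value, or regard (3) as false in that case. Our proof covers both conventions.

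## 3 Characterizing DPO-Inducing Functions

### 3.1 When Does the Policy Determine the Reward Differences?

The answer depends on one quantity,

$$
L(f):=\liminf_{t\to0^+}\frac{f(t)-f(0)}{t},
$$

which is $-\infty$ when $f(0)=+\infty$.

**Theorem 1** (Proof in Appendix B.1). *Fix any $\mathbf q$ and $\beta$ as above. Then $f$ is DPO-inducing for $(\mathbf q,\beta)$ if and only if $L(f)=-\infty$. More precisely:*

*(a) If $L(f)=-\infty$, then for every reward, every optimal policy has positive entries and satisfies (3).*

*(b) If $L(f)>-\infty$, then for each $k$ the policy $\mathbf e_k$ is optimal for the reward $R\,\mathbf e_k$ for all large $R$, and (3) fails for all but at most one of these $R$.*

This contains both items of Theorem 1 of Pipano et al. If $f(0)=\infty$, then $L(f)=-\infty$, so $f$ is DPO-inducing. If $f(0)<\infty$, then $L(f)=-\infty$ means exactly that $(f(t)-f(0))/t$ is unbounded below on every interval $(0,a)$, which is their condition. Parts (a) and (b) also give their Lemma 3: $f$ is DPO-inducing exactly when all optimal policies have full support.

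Both parts compare reward with regularization cost per unit of probability moved. If $L(f)=-\infty$, then giving a little mass to an unused response lowers the regularizer at a rate that no reward gap can offset. If $L(f)>-\infty$, then leaving a deterministic policy lowers the regularizer at a bounded rate at best, and a large reward outweighs this.

The derivative test of Pipano et al. follows.

**Corollary 1** (Proof in Appendix B.2). *If $\ell=\lim_{t\to0^+}f'(t)$ exists in $[-\infty,\infty]$, then $f$ is DPO-inducing if and only if $\ell=-\infty$.*

### 3.2 Could Another Formula Do Better?

One might hope to handle the case $L(f)>-\infty$ with a formula other than (3), or by asking only that the averaged losses agree. Part (b) excludes both.

Take a triple in $\mathcal D$ and let $k$ be its rejected response. Use the reward $R\,\mathbf e_k$ at its prompt, keeping the rewards at other prompts fixed. That triple has loss $\log(1+e^R)$ and all other terms of (1) are nonnegative, so the BT loss tends to infinity with $R$. Yet the same policy is optimal for all large $R$. Hence the BT loss is not a function of the optimal policy.

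**A note on zero probabilities.** A vanishing probability does not by itself contradict (3) when $f'(0)$ is read as a one-sided derivative. Let $f(t)=(t-1)^2$, $\mathbf q=(\frac12,\frac12)$, $\beta=1$ and $\mathbf r=(R,0)$. Then $g(\mathbf p)=Rp_1-(2p_1-1)^2$, so $\mathbf e_1$ is optimal exactly when $R\ge4$. At $R=4$, identity (3) holds, since $f'(2)-f'(0)=4$. This is why part (b) lets $R$ vary.

## 4 Related Work

The characterization is due to Pipano et al. (2026), and theirs is the only earlier proof of it that we know. We keep two of their ideas: moving mass between two responses, and testing necessity with a reward concentrated on one response. Wang et al. (2024) derived (3) for their convex class from the KKT conditions.

For convex regularizers, the underlying dichotomy is older. Gale (1967) related the existence of subgradients to bounded steepness. Mertikopoulos and Sandholm (2016) distinguish steep penalties on the simplex, whose maximizers are interior, from nonsteep ones. Giannou et al. (2021) note that in the nonsteep case a boundary maximizer does not determine the payoff differences.

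Our tools are also classical. Equating marginal values by exchanging mass is the argument behind Gibbs's lemma in resource allocation (Danskin, 1967). Our proof of (b) is an elementary case of exact penalization, with $R(1-p_k)$ as the penalty. The link between exact penalties and lower bounds on difference quotients, known as calmness, is treated by Burke (1991) and Dolgopolik (2016). No result from these works is assumed below.

## 5 Conclusion

The characterization of DPO-inducing functions follows from two inequalities for the objective (2). One compares an optimal policy with a nearby policy, and the other compares a deterministic policy with an arbitrary one. They also show that neither a special full-support reference policy nor a different substitution can rescue a generator that fails the condition.

**Limitations.** Like the original theorem, ours concerns exact maximizers over all policies on a finite response set. It does not address restricted policy classes, training dynamics or likelihood displacement.

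## Appendix A. Comparison to the Original Proof

| Step | Pipano et al. (2026) | Appendix B.1 |
|---|---|---|
| Optimal probabilities are positive | A mass transfer with explicitly chosen constants | The lower limit of (5) |
| Identity (3) holds | A second perturbation argument (Lemma 4), applied in Lemma 3 | The limit of the same inequality (5) |
| A deterministic policy is optimal | Bounds on chord slopes and on $f'$, existence of a maximizer, a coordinate swap giving $p_1\ge1/n$, a further mass transfer, and the mean value theorem | The bound (6), summed over $i$ |
| Identity (3) fails | Stated in Lemma 3 to follow from a zero probability | Its left side varies with $R$ and its right side does not |

The coordinate swap relies on a uniform reference policy, and the bound on $f'$ relies on continuity of $f'$. Both restrictions disappear with those steps.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

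The substitution $t=s/q_i$ gives

$$
h_i'(s)=\beta f'(s/q_i)\quad(s>0),\qquad\quad \liminf_{s\to0^+}\frac{h_i(s)-h_i(0)}{s}=\beta L(f). \tag{4}
$$

**(a)** Let $\mathbf p$ be optimal. Every $h_i(p_i)$ is finite, because $g(\mathbf p)\ge g(\mathbf q)>-\infty$. Take $i\ne j$ with $p_j>0$. Moving mass $\varepsilon\in(0,p_j)$ from $j$ to $i$ cannot increase $g$, so

$$
r_i-r_j\;\le\;\frac{h_i(p_i+\varepsilon)-h_i(p_i)}{\varepsilon}-\frac{h_j(p_j)-h_j(p_j-\varepsilon)}{\varepsilon}. \tag{5}
$$

Let $\varepsilon\to0^+$. The last quotient tends to the finite number $h_j'(p_j)$. If $p_i=0$, then by (4) the right side of (5) has lower limit $-\infty$, which is impossible. Since some $p_j$ is positive, all entries of $\mathbf p$ are positive. The limit of (5) is therefore $r_i-r_j\le h_i'(p_i)-h_j'(p_j)$ for all $i\ne j$. Exchanging $i$ and $j$ gives equality, which is (3).

**(b)** Here $f(0)$ is finite. Put $\mathbf v=\mathbf e_k$, and for each $i$ consider the quotient

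$$
\frac{h_i(s)-h_i(v_i)}{|s-v_i|},\qquad s\in[0,1]\setminus\{v_i\}.
$$

It is bounded below near $v_i$: by (4) if $v_i=0$, and by differentiability if $v_i=1$. Outside an open neighborhood of $v_i$ it is continuous on a compact set, so it is bounded below there too. Hence there is a constant $C$ such that

$$
h_i(v_i)-h_i(s)\le C\,|s-v_i|\qquad\text{for all } i \text{ and all } s\in[0,1]. \tag{6}
$$

Let $\mathbf r=R\,\mathbf e_k$ with $R\ge2C$. Every $\mathbf p\in\Delta^n$ satisfies $\sum_i|p_i-v_i|=2(1-p_k)$, so summing (6) gives

$$
g(\mathbf p)-g(\mathbf v)\le-R(1-p_k)+2C(1-p_k)\le0.
$$

Thus $\mathbf v$ is optimal for every $R\ge2C$. At this policy, with $i=k$ and $j\ne k$, the left side of (3) is $R$, while the right side does not depend on $R$. So (3) holds for at most one such $R$. $\qquad\blacksquare$

### B.2 Proof of Corollary 1

By Theorem 1, it suffices to show that $L(f)=\ell$.

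If $f(0)$ is finite, the mean value theorem gives $(f(t)-f(0))/t=f'(\xi_t)$ for some $\xi_t\in(0,t)$, and this tends to $\ell$ as $t\to0^+$.

If $f(0)=+\infty$, then $L(f)=-\infty$. Suppose that $\ell>-\infty$. Then $f'\ge-M$ on $(0,\delta]$ for some $M,\delta>0$, and the mean value theorem gives $f(t)\le f(\delta)+M\delta$ on that interval. But continuity requires $f(t)\to+\infty$ as $t\to0^+$. Hence $\ell=-\infty$. $\qquad\blacksquare$
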